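\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}

\title{A Classification of Piecewise Affine Neuron Models:\\ One Flexible Transmitter Layer Is Worth Exactly Two ReLU Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network is specified by an architecture and a neuron model, and a basic question is how much depth a richer neuron can save. Wu, Zhang, Jiang, and Zhou compared the Flexible Transmitter (FT) neuron with the ReLU neuron in networks with one hidden layer. This paper answers the question at every depth, for the FT neuron with the zReLU activation and for all continuous piecewise affine neuron models. Each such model has an integer \emph{order}, which is $1$ for ReLU, $2$ for FT, and $K$ for the maximum of $K+1$ numbers. We show that: i) $L$ hidden layers of one model can be simulated at linear size by $L$ layers of any model of at least the same order, and by $2L$ layers of any other nonlinear model in the class; ii) both depths are optimal for every pair of models and every $L$, since with one layer fewer, exponentially many neurons are needed to beat random guessing, even with arbitrary real weights and skip connections; iii) a recurrent ReLU network of subexponential width needs exactly twice as many time steps as a recurrent FT network in the worst case. For sorting neurons, the exponential lower bound already holds on inputs with polynomially many bits.
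\end{abstract}

\section{Introduction}

The approximation theory of neural networks usually varies the architecture and fixes the neuron. That neuron is of McCulloch--Pitts (MP) type~\cite{mp}: one affine function followed by a scalar activation. Many neurons in use instead apply a nonlinearity to several affine functions at once. Examples are maxout and max pooling~\cite{maxout}, sorting units~\cite{anil}, complex-valued units~\cite{guberman,trabelsi}, and the Flexible Transmitter neuron~\cite{ftnet}. Wu et al.~\cite{wu} studied the FT network (FTNet) with one hidden layer, and obtained separation results and worst-case guarantees relative to the ReLU Feedforward Neural Network (FNN) and Recurrent Neural Network (RNN). They did not treat deep FTNet, and the target in their recurrent separation has no memory.

A comparison at one hidden layer cannot tell how much a neuron model matters in a deep network. Two ReLU layers can imitate one FT layer, so $2L$ of them can imitate $L$. However, consecutive simulations might overlap, so that $L+1$ layers suffice and the advantage is only an additive constant. Such savings do occur. The maximum of $3^L$ numbers is a depth-$L$ tree of neurons that each need two ReLU layers, and yet it is computed by $L+1$ ReLU layers~\cite{bakaev}. We prove that no such saving is possible in general, and that one integer decides the comparison between any two models. This work makes three contributions:
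\begin{enumerate}
\item We define the order of a neuron model and characterize it by a local test (Theorem~\ref{thm:order}). A model simulates another at linear size, with the same depth if its order is at least as large and with twice the depth otherwise (Theorem~\ref{thm:upper}).
\item Our main result, Theorem~\ref{thm:main}, shows that these depths are optimal for every pair of models. With one layer fewer, a network of size $2^{cn}$ predicts the sign of a target of size $O(L^3n^2)$ with probability at most $1/2+2^{-cn}$. In particular, $L$ layers of FT neurons are worth exactly $2L$ ReLU layers, and no model in the class is worth more.
\item We deduce that an RNN needs twice the time of a recurrent FTNet, and that each additional stacked layer saves at most one step (Theorem~\ref{thm:ft}). For sorting and maxout neurons of growing fan-in, the factor two persists at polynomial precision (Theorem~\ref{thm:bits}).
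\end{enumerate}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:upper} treats order and simulation. Section~\ref{sec:lower} proves the separation, and Section~\ref{sec:apps} applies it. Section~\ref{sec:conclusion} discusses the limits of the results.

\section{Related Works}
\label{sec:related}

\noindent\textbf{Neuron Models.} The separation results for complex-reaction networks~\cite{crnet} and FTNet~\cite{wu} compare networks with one hidden layer. In the other direction, ReLU networks can be simulated with many other scalar activations at the cost of constant factors in width and depth~\cite{beyond}, and the maximum can be approximated with two hidden ReLU layers of quadratic width~\cite{srv}. Our simulations use similar elementary devices. The new point is the matching lower bound at every depth.

\noindent\textbf{Depth Separation.} Eldan and Shamir~\cite{eldan} separate two hidden layers from one, and Telgarsky~\cite{telgarsky} separates depths that are far apart. The closest result is the recent exponential hierarchy of Safran~\cite{safran} between adjacent depths of ReLU networks. A hierarchy within one model does not show that a richer neuron gains anything at each layer. We separate depth $L$ in one model from depth $2L-1$ in another, so the network that fails is almost twice as deep as the target. We also obtain a hierarchy between adjacent depths in which the shallower network may use any model of the class. Separations at large depth for well-behaved targets and distributions face barriers from circuit complexity~\cite{vardi}, and our distributions are built for the purpose.

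\noindent\textbf{Piecewise Affine Functions and Circuits.} The order is a version of the Varchenko--Gelfand degree of a function on a hyperplane arrangement~\cite{vg}. For continuous functions it is closely related to the arity needed to write a function as a sum of maxima~\cite{wangsun,hertrich,koutschan}. These works describe what one layer can represent, whereas we show that the same invariant controls deep networks. Our lower bound adapts three ideas from Boolean complexity: removing layers by random restrictions~\cite{fss}, isolation by random weights~\cite{mvv}, and Smolensky's dimension argument~\cite{smolensky}.

\section{Preliminary}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $\ind(\cdot)$ is the indicator function. The degree of a function on $\{\pm1\}^N$ is the degree of its multilinear expansion.

A \emph{neuron model} is a map $\phi:\R^a\to\R^{a'}$. In a \emph{$\phi$-network}, each hidden neuron applies $\phi$ to an affine function of the outputs of the previous layer, and the scalar output is an affine function of the last hidden layer. The \emph{depth} is the number of hidden layers, and the \emph{size} is the number of hidden neurons. A network has \emph{skip connections} if its neurons and its output may read the input and all earlier layers. Our constructions do not use skip connections, and our lower bounds allow them. Weights are arbitrary real numbers.

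The FT neuron with the zReLU activation~\cite{wu} is the following map on $\mathbb{C}=\R^2$:
\begin{equation*}
\sigma(u+v\ii)=(u+v\ii)\,\ind(uv\geqslant0).
\end{equation*}
We call a $\sigma$-network a Feedforward FTNet (F-FTNet). Since $\mathrm{Im}\,\sigma(u+v\ii)=\mathrm{Re}\,\sigma(v+u\ii)$, passing on only the real parts, as in~\cite{wu}, changes the size by a factor of at most two. The Recurrent FTNet (R-FTNet) of~\cite{wu} is
\begin{equation}
\label{eq:rft}
\bm{s}_t+\bm{r}_t\ii=\sigma\big(\mathbf{Z}\,(\kappa(\bm{x}_t)+\bm{r}_{t-1}\ii)\big),\qquad y_t=\bm{\alpha}^\top\bm{s}_t,
\end{equation}
where $\mathbf{Z}$ is a complex square matrix and $\kappa(\bm{x})=(\bm{x};0;\dots;0;1)$.

\begin{definition}
A \emph{gate} is a function $\ind(\ell>0)$ with $\ell$ affine. A \emph{gated term of order $j$} is a product
\begin{equation*}
\ell_0\cdot\ind(\ell_1>0)\cdots\ind(\ell_j>0)
\end{equation*}
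with $\ell_0,\dots,\ell_j$ affine. The \emph{order} $\ord(\phi)$ is the least $k$ such that every coordinate of $\phi$ is a finite sum of gated terms of order at most $k$.
\end{definition}

For each model of finite order we fix one such expansion. Each neuron of a network then has a list of gates, which test affine functions of earlier outputs. We count the test $\ind(F>0)$ of the network output $F$ as one more gate.

A finite set of hyperplanes cuts $\R^a$ into open \emph{chambers}. Let $h$ be constant on each chamber. Given a point $p$ and an ordered basis $V=(v_1,\dots,v_a)$, the \emph{local pattern} of $h$ is
\begin{equation*}
h_{p,V}(s)=\lim_{\tau\to0^+}h\Big(p+\sum_{i=1}^a s_i\tau^iv_i\Big),\qquad s\in\{\pm1\}^a .
\end{equation*}
Along this curve, a nonzero affine function is a nonzero polynomial in $\tau$, whose lowest term determines its sign. Thus the limit exists, and the local pattern of a gate depends on at most one $s_i$. Consequently, the partial derivatives of a model of order $k$ have local patterns of degree at most $k$.

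\begin{definition}
A model of finite order $k\geqslant1$ is \emph{admissible} if some partial derivative of one of its coordinates has a local pattern of degree $k$. For admissible $\psi$ and $\phi$, let
\begin{equation*}
R(\psi,\phi)=\begin{cases}1,&\text{if }\ord(\psi)\leqslant\ord(\phi),\\ 2,&\text{if }\ord(\psi)>\ord(\phi).\end{cases}
\end{equation*}
\end{definition}

Lower bounds are stated for the classification error
\begin{equation*}
\err_{\mathcal{D}}(F,f)=\Pr_{\mathcal{D}}\big[\ind(F>0)\neq\ind(f>0)\big].
\end{equation*}
Our targets satisfy $|f|\geqslant1$ almost surely, so that $\mathbb{E}_{\mathcal{D}}[(F-f)^2]\geqslant\err_{\mathcal{D}}(F,f)$. The bounds therefore also apply to the squared loss used in~\cite{wu}. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the fixed neuron models.

\section{Order and Simulation}
\label{sec:upper}

Subsection~\ref{sub:order} identifies the admissible models, and Subsection~\ref{sub:sim} shows how they simulate one another.

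\subsection{Order of a Neuron Model}
\label{sub:order}

\begin{theorem}
\label{thm:order}
Every continuous piecewise affine model that has finitely many pieces and is not affine is admissible. The FT neuron is admissible as well. The orders of common models are those in Table~\ref{tab:order}.
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand\arraystretch{1.3}
\caption{Orders of Common Neuron Models}
\label{tab:order}
\begin{tabular}{lc}
\hline
Neuron model & Order\\
\hline
ReLU, leaky ReLU, hard tanh, $\mathbb{C}$ReLU & $1$\\
FT neuron with zReLU & $2$\\
Maximum of $K+1$ numbers & $K$\\
Sorting of $K+1$ numbers & $K$\\
\hline
\end{tabular}
\end{table}

Theorem~\ref{thm:order} says that the order of a continuous model can be read from its gradient near one point. Complex values alone do not raise the order, as $\mathbb{C}$ReLU shows. The proof uses the following form of a theorem of Varchenko and Gelfand~\cite{vg}, which we prove in the Appendix for completeness.

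\begin{lemma}
\label{lem:vg}
Let $h$ be constant on the chambers of a finite set $\mathcal{H}$ of hyperplanes. If all local patterns of $h$ have degree at most $k$, then $h$ agrees on the chambers with a polynomial of degree at most $k$ in the gates of the hyperplanes of $\mathcal{H}$.
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{thm:order}.} Let $\phi$ be continuous and piecewise affine, and let $k$ be the largest degree of a local pattern of its partial derivatives. We must show that $\ord(\phi)\leqslant k$. Write a coordinate of $\phi$ as $\phi_j(x)=g(x)^\top x+c(x)$, where $g$ and $c$ are constant on chambers. By continuity,
\begin{equation*}
c_{p,V}(s)=\phi_j(p)-g_{p,V}(s)^\top p ,
\end{equation*}
so the local patterns of $c$ also have degree at most $k$. By Lemma~\ref{lem:vg}, $\phi_j$ agrees on the chambers with a sum of gated terms of order at most $k$.

To extend this identity, choose a vector $v$ parallel to none of the hyperplanes. Orient each gate so that $\nabla\ell^\top v<0$, which does not increase the degree. Then $\ind(\ell(x+\tau v)>0)\to\ind(\ell(x)>0)$ as $\tau\to0^+$ for every $x$, and the identity holds everywhere by continuity. Hence $\ord(\phi)=k$, and $k\geqslant1$ because $\phi$ is not affine.

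For the FT neuron, $\ind(uv\geqslant0)=1-\ind(u>0)\ind(-v>0)-\ind(-u>0)\ind(v>0)$, so the order is at most $2$. At the origin and in the standard basis, $\partial_u\mathrm{Re}\,\sigma$ has the local pattern $(1+s_1s_2)/2$, which has degree $2$.

The first row of the table is immediate. Among $K+1$ numbers with ties broken by index, the rank of each number is a function of $K$ gates. Thus the maximum and sorting have order at most $K$. At the origin and in the standard basis, the derivative of the maximum in its last argument has the local pattern $\prod_{i\leqslant K}(1-s_i)/2$, which has degree $K$. $\hfill\square$

\subsection{Worst-Case Guarantee}
\label{sub:sim}

\begin{theorem}
\label{thm:upper}
Let $\psi$ and $\phi$ be admissible, and let $f$ be a $\psi$-network of depth $L$ and size $S$. For every distribution $\mathcal{D}$ and every $\varepsilon>0$, there is a $\phi$-network $F$ of depth $R(\psi,\phi)L$ and size $O(S)$ such that $\Pr_{\mathcal{D}}[F\neq f]\leqslant\varepsilon$.
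\end{theorem}

The size in Theorem~\ref{thm:upper} depends on neither $\varepsilon$ nor $\mathcal{D}$. The proof rests on one building block.

\begin{lemma}
\label{lem:block}
Let $\phi:\R^a\to\R^{a'}$ be admissible, $0\leqslant j\leqslant\ord(\phi)$, and $B\geqslant1$. There is a $\phi$-network of depth one and size $2^{a+1}$ that outputs $z\prod_{i=1}^j\sign(y_i)$ whenever $|z|\leqslant B$ and $1/B\leqslant|y_i|\leqslant B$ for all $i$.
\end{lemma}

Lemma~\ref{lem:block} says that one layer of order $k$ can multiply a number by a parity of $k$ signs. With $j=0$, it copies a number to the next layer.

\noindent\textbf{Proof of Lemma~\ref{lem:block}.} Let $h$ be the derivative of a coordinate $\phi_1$ in a direction $e$, chosen so that $h_{p,V}$ has a coefficient $c\neq0$ at a monomial $\prod_{i\in J}s_i$ with $|J|=\ord(\phi)$. Place the given $y_i$ in $j$ of the positions of $J$, and fill the other $a-j$ positions with $1$. For $\epsilon\in\{\pm1\}^a$, let $q_\epsilon(y)=p+\sum_i\epsilon_iy_i\tau^iv_i$.

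For a sufficiently small $\tau$ and all allowed $y$, the point $q_\epsilon(y)$ lies in the chamber that defines $h_{p,V}(\epsilon\circ\sign y)$, where $\circ$ is the entrywise product. By compactness, so does $q_\epsilon(y)+\eta ze$ for a sufficiently small $\eta>0$ and all allowed $z$. Therefore
\begin{equation*}
\phi_1(q_\epsilon(y)+\eta ze)-\phi_1(q_\epsilon(y))=\eta z\,h_{p,V}(\epsilon\circ\sign y).
\end{equation*}
Multiplying by $(2^ac\eta)^{-1}\prod_{i\in J}\epsilon_i$ and summing over $\epsilon$ gives $z\prod_{i\in J}\sign(y_i)$. $\hfill\square$

\noindent\textbf{Proof of Theorem~\ref{thm:upper}.} Expand each neuron of $f$ into $O(1)$ gated terms. Let $X_B$ be the set of inputs at which every affine function in these terms has absolute value at most $B$, and no gate tests a number in $(0,2/B)$. These sets increase to the whole input space, so we can fix $B$ with $\mathcal{D}(X_B)\geqslant1-\varepsilon$. On $X_B$, every gate satisfies
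\begin{equation*}
\ind(\ell>0)=\tfrac12\big(1+\sign(\ell-1/B)\big)\quad\text{and}\quad|\ell-1/B|\geqslant1/B .
\end{equation*}
If $\ord(\psi)\leqslant\ord(\phi)$, we expand the products and apply Lemma~\ref{lem:block} with a larger bound. This computes each gated term in one layer. Otherwise, a first layer copies $\ell_0$ and computes the bits $b_i=\ind(\ell_i>0)$, and a second layer computes $\ell_0\cdot\ind(b_1+\dots+b_j-j+1/2>0)$. Both layers need Lemma~\ref{lem:block} with at most one sign. By induction on the layers, $F=f$ on $X_B$. $\hfill\square$

\section{Separation}
\label{sec:lower}

We now show that not even one layer can be removed from Theorem~\ref{thm:upper}.

\begin{theorem}
\label{thm:main}
Let $\psi$ and $\phi$ be admissible. There exist $c>0$ and $n_0$ such that, for all $L\geqslant1$ and $n\geqslant\max\{L,n_0\}$, there are a function $f$ and an absolutely continuous distribution $\mathcal{D}$ on $[-1,1]^I$, with $I=O(L^2n^2)$, that satisfy the following.
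\begin{enumerate}
\item The function $f$ is a $\psi$-network of depth $L$ and size $O(L^3n^2)$, and $1\leqslant|f|\leqslant2$ almost surely.
\item Every $\phi$-network $F$ of depth less than $R(\psi,\phi)L$ and size at most $2^{cn}$, with arbitrary weights and skip connections, has $\err_{\mathcal{D}}(F,f)\geqslant1/2-2^{-cn}$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:main} classify the admissible models. Two models are interchangeable at equal depth and polynomial size exactly when they have the same order. Any drop in order costs exactly a factor two in depth, whether it is from $2$ to $1$, from $100$ to $99$, or from $100$ to $1$. A rise in order does not save a layer in the worst case. Since $\mathcal{D}$ is absolutely continuous, $f$ is also not a limit in Lebesgue measure of the networks in item~2.

The proof hides the label under $L$ levels of noise of decreasing magnitude. Each level can be subtracted once certain signs are known, and these signs are hidden under the preceding levels. The noise is multiplied by parities that one layer of $\psi$ can compute and one layer of $\phi$ cannot. We reveal the levels in turn and show that each of them makes two more layers of $F$ affine. Subsection~\ref{sub:dist} defines the distribution, Subsection~\ref{sub:lemmas} proves two lemmas, and Subsection~\ref{sub:proof} carries out the induction.

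\subsection{The Hard Distribution}
\label{sub:dist}

Fix integers $L,n,M\geqslant1$ and $K\geqslant0$, and set
\begin{equation*}
N=nK,\qquad d=L(n+N)+1,\qquad I=d(2Ln+1),\qquad\theta=2^{-7I^2},\qquad Q=2^{15I^2}.
\end{equation*}
Split the coordinates $[d]$ into \emph{stages} $1,\dots,2L+1$. For $t\in[L]$, stage $2t-1$ consists of $n$ blocks of size one, and stage $2t$ consists of $n$ blocks of size $K$. These two stages form \emph{level} $t$. The last stage is the single coordinate $d$ and forms level $L+1$. Let $P_t$ be the projection of $\R^d$ onto the coordinates of level greater than $t$.

Let $\nu$ be the uniform distribution either on $[0,1)$ or on the multiples of $1/Q$ in $[0,1)$. In both cases, an interval of length $\eta\geqslant1/Q$ has mass at most $2\eta$. Draw the following variables independently.
\begin{itemize}
\item For each coordinate $j$ of level $t$, let
\begin{equation*}
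u_j=s_j(1+\omega_j)\,Q^{-(t-1)(M+2)-m_j},
\end{equation*}
where $s_j$ is a uniform sign, $\omega_j\sim\nu$, and $m_j$ is uniform on $[M]$. The only exception is that $m_d=1$.
\item For $r\in[2L]$ and $g\in[n]$, let $\bm{z}_{r,g}\in\R^d$ have independent entries $z_{r,g,q}$ with $z_{r,g,q}/\zeta_r\sim\nu$, where $\zeta_{2t-1}=Q^{1-t(M+2)}$ and $\zeta_{2t}=Q^{-t(M+2)}$.
\end{itemize}
Let $\chi_{r,g}$ be the product of the signs $s_j$ in block $g$ of stage $r$, an empty product being $1$. Define
\begin{equation}
\label{eq:x}
\bm{x}=\bm{u}+\sum_{r=1}^{2L}\sum_{g=1}^n\chi_{r,g}\,P_{\lceil r/2\rceil}\bm{z}_{r,g}.
\end{equation}
The input is $(\bm{x},\bm{z})\in[-1,1]^I$, where $\bm{z}$ lists all the vectors $\bm{z}_{r,g}$. Its law is $\mathcal{D}$, and the target is
\begin{equation*}
f=Q^{L(M+2)+1}u_d=s_d(1+\omega_d).
\end{equation*}
On each orthant of $\bm{u}$, the map $(\bm{u},\bm{z})\mapsto(\bm{x},\bm{z})$ is linear and invertible. Thus $\mathcal{D}$ is absolutely continuous whenever $\nu$ is.

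\begin{lemma}
\label{lem:decoder}
If $\psi$ is admissible and $\ord(\psi)\geqslant K$, then a $\psi$-network of depth $L$ and size $O(LI)$ outputs $f$ on every possible input.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:decoder}.} Suppose that, before layer $t$, the network holds $\bm{z}$ and the vector obtained from $\bm{x}$ by removing the terms with $r\leqslant2t-2$ from Eq.~\eqref{eq:x}. This is true for $t=1$. The level-$t$ coordinates of this vector equal those of $\bm{u}$, which are bounded and bounded away from zero. By Lemma~\ref{lem:block}, a layer of $O(I)$ neurons can compute $\chi_{r,g}\bm{z}_{r,g}$ for $r\in\{2t-1,2t\}$ and all $g$, and copy the numbers already held. The subtraction is affine. After layer $L$, the last coordinate is $u_d$. $\hfill\square$

For an integer $0\leqslant D<K$ and uniform signs $s_i$, let
\begin{equation*}
\rho(K,D)=\Pr[s_1+\dots+s_K>D]\geqslant2^{-K}.
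\end{equation*}
The quantitative form of our lower bound is as follows.

\begin{lemma}
\label{lem:core}
Let $F$ be a network with skip connections whose neurons have finite order and may be of different models. Suppose that $F$ has $G$ gates in total.
\begin{enumerate}
\item If $K=0$ and $F$ has depth less than $L$, then $\err_{\mathcal{D}}(F,f)\geqslant1/2-Gd\,2^{-n}$.
\item Suppose that all neurons have order at most $k$ and that $F$ has depth less than $2L$. For every integer $w\geqslant1$ with $kw<K$, and with $\rho=\rho(K,kw)$,
\begin{equation*}
\err_{\mathcal{D}}(F,f)\geqslant\frac12-G\left[3d\exp\Big(-\frac{n\rho^2}{8K}\Big)+(N+1)^{w+1}\Big(\frac3M\Big)^w\right].
\end{equation*}
\end{enumerate}
\end{lemma}

\subsection{Random Scales and Low-Degree Polynomials}
\label{sub:lemmas}

\begin{lemma}
\label{lem:junta}
Let $u_1,\dots,u_N$, with $N\geqslant1$, be the coordinates of an even stage, and fix real numbers $c_0,\lambda_1,\dots,\lambda_N$. With probability at least $1-(N+1)^{w+1}(3/M)^w-2^{-n}$ over the magnitudes $|u_j|$, there is a function $b$ of at most $w$ of the signs such that
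\begin{equation*}
\ind\Big(c_0(1+e)+\sum_{j=1}^N\lambda_ju_j>0\Big)=b(s)\qquad\text{for all }s\in\{\pm1\}^N\text{ and all }|e|\leqslant\theta/2 .
\end{equation*}
\end{lemma}

Lemma~\ref{lem:junta} says that when the coordinates have random orders of magnitude, a gate sees only a few of their signs, whatever its weights are.

\noindent\textbf{Proof of Lemma~\ref{lem:junta}.} Let $a_0=|c_0|$, $a_j=|\lambda_ju_j|/(1+\omega_j)$ for $j\in[N]$, and $a=\max_{0\leqslant j\leqslant N}a_j$. These numbers depend only on the exponents $m_j$. The claim is trivial if $a=0$. Otherwise, call an index $j\in\{0,\dots,N\}$ \emph{large} if $a_j\geqslant a/Q$.

Fix a set of $w+1$ indices and condition on $a_{j_0}$, where $j_0$ is its smallest element. If all indices in the set are large, then each of the other $w$ indices satisfies $a_j/a_{j_0}\in[1/Q,Q]$. This leaves at most three values for each of their exponents. Hence more than $w$ indices are large with probability at most $(N+1)^{w+1}(3/M)^w$.

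Now fix the exponents, and let $\Sigma(s)$ be the sum of those terms among $c_0,\lambda_1u_1,\dots,\lambda_Nu_N$ that have large indices. If $a_j<a/(4N)$ for all $j\geqslant1$, then $a=a_0$ and $|\Sigma(s)|\geqslant a/2$. Otherwise, $\Sigma(s)$ has slope at least $a/(4N)$ in absolute value in some $\omega_j$, and so $\Pr[|\Sigma(s)|<\theta a]\leqslant16N\theta$. Thus $|\Sigma(s)|\geqslant\theta a$ holds for all $s$, except with probability $2^{N+4}N\theta\leqslant2^{-n}$. The omitted terms, together with $c_0e$, have total absolute value at most $(2N+1)a/Q+\theta a/2<\theta a$. We can therefore take $b(s)=\ind(\Sigma(s)>0)$. $\hfill\square$

\begin{lemma}
\label{lem:poly}
Split $[N]$ into blocks $B_1,\dots,B_n$ of size $K$, and let $\chi_g(s)=\prod_{j\in B_g}s_j$. Let $p_1,\dots,p_n$ have degree at most $D<K$, let $\lambda:\{\pm1\}^N\to\R$ be arbitrary, and define
\begin{equation*}
Z=\Big\{s\in\{\pm1\}^N:\ |p_g(s)-\lambda(s)\chi_g(s)|<\frac{|\lambda(s)|}{4n}\ \text{ for all }g\in[n]\Big\}.
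\end{equation*}
Then $|Z|/2^N\leqslant4\exp(-n\rho^2/(8K))$, where $\rho=\rho(K,D)$.
\end{lemma}

Lemma~\ref{lem:poly} says that a vector of low-degree polynomials is almost never nearly parallel to the vector of block parities. The arbitrary factor $\lambda$ is what lets us handle unbounded weights.

\noindent\textbf{Proof of Lemma~\ref{lem:poly}.} Write $s^A=\prod_{j\in A}s_j$ and $h=\lceil n\rho/2\rceil$. Call a block \emph{heavy} for $A\subseteq[N]$ if $2|A\cap B_g|-K>D$. Call $A$ \emph{typical} if $|A|\leqslant(N+h)/2$ and $A$ has at least $h$ heavy blocks. For a typical $A$, choose a set $\Gamma$ of $h$ heavy blocks. Let $A'$ be obtained by complementing $A$ inside these blocks, and put
\begin{equation*}
q_A=s^{A'}\prod_{g\in\Gamma}p_g .
\end{equation*}
Each block in $\Gamma$ changes the degree bound by $K-2|A\cap B_g|+D\leqslant-1$. Hence $\deg q_A\leqslant|A|-h\leqslant(N-h)/2$.

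On $Z$, we have $\lambda\neq0$ and $p_g/\lambda=\chi_g(1+e_g)$ with $|e_g|<1/(4n)$. Since $s^{A'}\prod_{g\in\Gamma}\chi_g=s^A$ and $h\leqslant n$, it follows that
\begin{equation*}
\big|\lambda^{-h}q_A-s^A\big|\leqslant\mathrm{e}^{1/4}-1<1/2\qquad\text{on }Z .
\end{equation*}
Let $U\subseteq\R^Z$ be spanned by the functions $\lambda^{-h}s^A$ with $|A|\leqslant(N-h)/2$ and the functions $s^A$ with $A$ not typical. Every monomial, restricted to $Z$, is then within Euclidean distance $\sqrt{|Z|}/2$ of $U$. The restricted monomials satisfy $\sum_A s^A(s^A)^\top=2^N\mathrm{Id}$, and so
\begin{equation*}
2^N(|Z|-\dim U)=\sum_{A\subseteq[N]}\mathrm{dist}(s^A,U)^2\leqslant2^N|Z|/4 .
\end{equation*}
Thus $|Z|\leqslant\frac43\dim U$. For a uniformly random $A$, the blocks are heavy independently with probability $\rho$. Hoeffding's inequality gives
\begin{equation*}
\dim U/2^N\leqslant2\mathrm{e}^{-h^2/(2N)}+\mathrm{e}^{-n\rho^2/2}\leqslant3\mathrm{e}^{-n\rho^2/(8K)},
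\end{equation*}
and the lemma follows. $\hfill\square$

\subsection{Removing Two Layers per Level}
\label{sub:proof}

\noindent\textbf{Proof of Lemma~\ref{lem:core}.} We may assume $G\leqslant2^n$, since both bounds are negative otherwise. As skip connections are allowed, we may place the output gate in layer $L$ in item~1 and in layer $2L$ in item~2. We prove item~2 first.

\noindent\textbf{Step 1.} We list the affine functions that the network can test. Suppose that the gates in the layers before layer $i$ are frozen at the values they take at some input. Then each gate of layer $i$ tests an affine function of the input. Let $\Lambda$ be the set of all functions arising in this way. It depends only on $F$.

Any $G$ affine functions on $\R^I$ have at most $\sum_{i\leqslant I}2^i\binom{G}{i}\leqslant(2G+1)^I$ sign vectors, by the usual count of the faces of an arrangement. Applying this layer by layer and using $2Ln\leqslant I$, we obtain
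\begin{equation*}
|\Lambda|\leqslant G(2G+1)^{2LI}\leqslant2^{4I^2}.
\end{equation*}
We write each $\ell\in\Lambda$ as $\ell(\bm{x},\bm{z})=c+\sum_q\lambda_qx_q+\sum_{r,g,q}\beta_{r,g,q}z_{r,g,q}$.

\noindent\textbf{Step 2.} We show that a function in $\Lambda$ is insensitive to later levels unless its coefficients cancel the current noise. Let $r\in[2L]$ be a stage of level $t$. Let $\bm{x}^{(r)}$ be obtained from Eq.~\eqref{eq:x} by keeping only the coordinates of $\bm{u}$ and the summands that belong to stages $1,\dots,r$. Every coordinate of $\bm{u}$ of level greater than $t$ is at most $2\zeta_r/Q$ in absolute value, and $\zeta_{r'}\leqslant\zeta_r/Q$ for $r'>r$. Hence we always have
\begin{equation}
\label{eq:tail}
\big\|P_t(\bm{x}-\bm{x}^{(r)})\big\|_1\leqslant d(2+2Ln)\zeta_r/Q\leqslant2I\zeta_r/Q .
\end{equation}

Let $\mathcal{A}_r$ be the event that, for all $\ell\in\Lambda$, all $g\in[n]$, and all $q$ of level greater than $t$,
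\begin{equation}
\label{eq:anti}
|\ell(\bm{x}^{(r)},\bm{z})|\geqslant\theta\zeta_r\,|\beta_{r,g,q}+\lambda_q\chi_{r,g}| .
\end{equation}
This event depends only on $\bm{z}$ and on stages $1,\dots,r$ of $\bm{u}$. With all other variables fixed, $\ell(\bm{x}^{(r)},\bm{z})$ is affine in $z_{r,g,q}$ with slope $\beta_{r,g,q}+\lambda_q\chi_{r,g}$. Each instance of Eq.~\eqref{eq:anti} therefore fails with probability at most $4\theta$, and
\begin{equation}
\label{eq:union}
\sum_{r=1}^{2L}\Pr[\mathcal{A}_r\text{ fails}]\leqslant4\theta I|\Lambda|\leqslant2^{-n}.
\end{equation}

We say that $\ell$ \emph{matches} stage $r$ if there is a coordinate $q$ of level greater than $t$ such that
\begin{equation}
\label{eq:match}
|\beta_{r,g,q}+\lambda_q\chi_{r,g}|<\frac{|\lambda_q|}{4n}\qquad\text{for all }g\in[n].
\end{equation}
Suppose that $\mathcal{A}_r$ holds and that $\ell\in\Lambda$ does not match stage $r$. Then $|\ell(\bm{x}^{(r)},\bm{z})|\geqslant\theta\zeta_r|\lambda_q|/(4n)$ for every such $q$. Together with Eq.~\eqref{eq:tail}, this gives
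\begin{equation}
\label{eq:stable}
\big|\bm{\lambda}^\top P_t(\bm{x}-\bm{x}^{(r)})\big|\leqslant\frac{8nI}{Q\theta}\,|\ell(\bm{x}^{(r)},\bm{z})|\leqslant\frac\theta2\,|\ell(\bm{x}^{(r)},\bm{z})|
\end{equation}
for \emph{all} possible values of the later stages of $\bm{u}$.

\noindent\textbf{Step 3.} We set up the induction. Reveal all of $\bm{z}$ first, and then reveal $\bm{u}$ stage by stage. Call a gate \emph{settled} if it takes the same value for all possible values of the coordinates not yet revealed. The process stops with \emph{failure} if some $\mathcal{A}_r$ fails, or if one of the failures in Steps 4 and 5 occurs.

We claim that, unless the process has failed, all gates in layers $1,\dots,2t$ are settled once level $t$ is revealed. This is vacuous for $t=0$. Assume it for $t-1$, and condition on everything revealed so far. The neurons in layers $1,\dots,2t-2$ now compute fixed affine functions of the input.

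\noindent\textbf{Step 4.} We show that each gate of layer $2t-1$ depends on few signs. Such a gate tests a fixed $\ell\in\Lambda$. Reveal stage $2t-1$. For given $q$ and $g$, at most one value of the uniform sign $\chi_{2t-1,g}$ satisfies the inequality in Eq.~\eqref{eq:match}. Thus $\ell$ matches this stage with probability at most $d\,2^{-n}$, in which case we declare failure.

Otherwise, let $c_0=\ell(\bm{x}^{(2t-1)},\bm{z})$, which is now known. In the coordinates of level at most $t$, the vector $\bm{x}-\bm{x}^{(2t-1)}$ equals $\bm{u}$ on stage $2t$ and vanishes elsewhere. By Eq.~\eqref{eq:stable},
\begin{equation}
\label{eq:odd}
\ell(\bm{x},\bm{z})=c_0(1+e)+\sum_{j\,\in\,\text{stage }2t}\lambda_ju_j\qquad\text{with }|e|\leqslant\theta/2 ,
\end{equation}
whatever the unrevealed coordinates are. Reveal the magnitudes of stage $2t$ but not its signs $s\in\{\pm1\}^N$. Declare failure if the conclusion of Lemma~\ref{lem:junta} fails for some gate of this layer. If there is no failure, every gate of layer $2t-1$ is a function of at most $w$ coordinates of $s$ and of nothing else that is unrevealed.

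\noindent\textbf{Step 5.} We settle layer $2t$. Each output of a neuron in layer $2t-1$ is a sum of fixed affine functions of the input, each multiplied by at most $k$ gates of that layer. Such a product of gates has degree at most $kw$ in $s$. Hence a gate of layer $2t$ tests a function $\ell_s\in\Lambda$ whose coefficients are polynomials of degree at most $kw$ in $s$. Skip connections contribute only constants to these coefficients.

Now reveal $s$, which is still uniform. For each $q$, apply Lemma~\ref{lem:poly} with $p_g(s)=-\beta_{2t,g,q}(s)$ and $\lambda(s)=\lambda_q(s)$. It shows that $\ell_s$ matches stage $2t$ with probability at most $4d\exp(-n\rho^2/(8K))$, in which case we declare failure. Otherwise, since $\bm{x}-\bm{x}^{(2t)}=P_t(\bm{x}-\bm{x}^{(2t)})$, Eq.~\eqref{eq:stable} gives
\begin{equation*}
\ell_s(\bm{x},\bm{z})=\ell_s(\bm{x}^{(2t)},\bm{z})\,(1+e)\qquad\text{with }|e|\leqslant\theta/2
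\end{equation*}
for all values of the later levels. The gate is therefore settled. The gates of layer $2t-1$ are settled too, because $s$ is known. This proves the claim of Step~3.

\noindent\textbf{Step 6.} We bound the error. Each gate is treated once, in Step~4 or in Step~5. Adding the conditional failure probabilities to Eq.~\eqref{eq:union}, the total probability of failure is at most
\begin{equation*}
\gamma=G\left[5d\exp\Big(-\frac{n\rho^2}{8K}\Big)+(N+1)^{w+1}\Big(\frac3M\Big)^w\right].
\end{equation*}
If there is no failure, the output gate $\ind(F>0)$ is settled before $u_d$ is revealed. The sign of $f$ is the uniform sign $s_d$, so $\err_{\mathcal{D}}(F,f)\geqslant(1-\gamma)/2$. This proves item~2.

In item~1 the even stages are empty, so the sum in Eq.~\eqref{eq:odd} is absent. The argument leading to that equation then shows that level $t$ settles layer $t$, whatever the orders of the neurons are. The failure probability is at most $Gd\,2^{-n}+2^{-n}\leqslant2Gd\,2^{-n}$, and item~1 follows in the same way. $\hfill\square$

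\noindent\textbf{Proof of Theorem~\ref{thm:main}.} Take the continuous $\nu$, and let $k=\ord(\phi)$. A $\phi$-network of size $S$ has $G=O(S+1)$ gates.

If $R(\psi,\phi)=1$, take $K=0$ and $M=1$, and use item~1 of Lemma~\ref{lem:core}. If $R(\psi,\phi)=2$, take $K=k+1\leqslant\ord(\psi)$, $w=1$, and $M=2^n$, and use item~2 with $\rho=2^{-K}$. In both cases $K$ is a constant, so $I=O(L^2n^2)$, and Lemma~\ref{lem:decoder} gives the required $\psi$-network. Since $L\leqslant n$, the error of $F$ is at least $1/2-O((S+1)n^22^{-c'n})$ for a constant $c'>0$. It remains to take $c=c'/3$ and a sufficiently large $n_0$. $\hfill\square$

\section{Applications}
\label{sec:apps}

Subsection~\ref{sub:ft} specializes the classification to FTNet, and Subsection~\ref{sub:bits} treats inputs of bounded precision.

\subsection{Advantage of \emph{FTNet} in Depth and Time}
\label{sub:ft}

In an RNN with $P$ stacked layers, layer $p$ at time $t$ reads its own state at time $t-1$ and layer $p-1$ at time $t$. Layer $0$ is the input. The case $P=1$ is the RNN considered in~\cite{wu}.

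\begin{theorem}
\label{thm:ft}
There exist $c>0$ and $n_0$ such that, for all $L\geqslant1$ and $n\geqslant\max\{L,n_0\}$, there are a distribution $\mathcal{D}$ and an F-FTNet $f$ of depth $L$ and size $O(L^3n^2)$ that satisfy the following.
\begin{enumerate}
\item Every ReLU FNN $F$ of depth at most $2L-1$ and size at most $2^{cn}$ has $\mathbb{E}_{\mathcal{D}}[(F-f)^2]\geqslant1/4$.
\item Let $\bm{x}_1,\bm{x}_2,\dots$ be independent samples from $\mathcal{D}$. An R-FTNet with $O(L^3n^2)$ neurons outputs $f(\bm{x}_1)$ at time $L$. For a ReLU RNN with $P$ stacked layers and at most $2^{cn}$ neurons, the output at any time $T\leqslant2L-P$ has mean squared error at least $1/4$ from $f(\bm{x}_1)$.
\item For every $\varepsilon>0$, a ReLU FNN of depth $2L$, and a one-layer ReLU RNN read at time $2L$, output the target exactly with probability at least $1-\varepsilon$ using $O(L^3n^2)$ neurons.
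\end{enumerate}
\end{theorem}

Theorem~\ref{thm:ft} shows that the advantage of the FT neuron accumulates. No fixed number of extra layers, and no fixed output delay, compensates for it at all horizons. By comparison, an RNN can match any memoryless one-hidden-layer FTNet if it may answer one step later.

\noindent\textbf{Proof of Theorem~\ref{thm:ft}.} Item~1 is Theorem~\ref{thm:main} with $\psi=\sigma$ and $\phi=\mathrm{ReLU}$.

For item~2, set to zero the rows of $\mathbf{Z}$ in Eq.~\eqref{eq:rft} that are indexed by the $I$ input positions and the bias position. With $\bm{r}_0=\bm{0}$, the receptor $\bm{r}_t$ always vanishes at these positions. Every other row can then produce an arbitrary complex affine function of $\bm{x}_t$ and the remaining entries of $\bm{r}_{t-1}$. For each neuron of $f$ with pre-activation $u+v\ii$, use two recurrent neurons with pre-activations $u+v\ii$ and $v+u\ii$. Both outputs of the original neuron then appear in $\bm{r}_t$ and in $\bm{s}_t$. Let the first layer read $\bm{x}_t$, and let each later layer read the receptors of the preceding one. One further neuron supplies a constant for the output. Layer $t$ of $f(\bm{x}_1)$ is computed at time $t$, so $y_L=f(\bm{x}_1)$.

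For the lower bound, condition on $\bm{x}_2,\bm{x}_3,\dots$ and unroll the RNN. Layer $p$ at time $t$ lies at depth $t+p-1$. The output at time $T$ is thus a ReLU network in $\bm{x}_1$ of depth at most $2L-1$ and size at most $2L\cdot2^{cn}$. Theorem~\ref{thm:main} applies after decreasing $c$.

Item~3 follows from Theorem~\ref{thm:upper}, with the RNN evaluating one layer per time step. $\hfill\square$

\subsection{Inputs of Polynomial Precision}
\label{sub:bits}

The choice $M=2^n$ in the proof of Theorem~\ref{thm:main} spreads the inputs over exponentially many orders of magnitude. This can be avoided when the order of the target neuron grows.

\begin{theorem}
\label{thm:bits}
Let $\phi$ be admissible. There exist $c>0$ and $m_0$ such that the following holds for all $L\geqslant1$ and $m\geqslant\max\{L,m_0\}$.
\begin{enumerate}
\item There are a depth-$L$ network $f$ of sorting neurons and a distribution $\mathcal{D}$ such that every $\phi$-network $F$ of depth less than $2L$ and size at most $2^{cm}$ has $\err_{\mathcal{D}}(F,f)\geqslant1/2-2^{-cm}$.
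\item The same holds for maxout neurons, with $2^{\pm cm}$ replaced by $m^{\pm c\log m}$.
\end{enumerate}
In both cases the size and fan-in of $f$, the input dimension, and the bit lengths of the inputs and of the weights of $f$ are polynomial in $m$. Moreover, a $\phi$-network of depth $2L$ and polynomial size equals $f$ on the support of $\mathcal{D}$.
\end{theorem}

Theorem~\ref{thm:bits} shows that the factor two also occurs for targets and data with short binary descriptions. The weights of the competing network are still unrestricted.

\noindent\textbf{Proof of Theorem~\ref{thm:bits}.} Take the discrete $\nu$, so that every input coordinate has $O(LMI^2)$ bits. Let $k=\ord(\phi)$.

\noindent\textbf{Step 1.} We build the targets. In the proof of Lemma~\ref{lem:decoder}, each product $z\prod_j\sign(u_j)$ has $0\leqslant z<\min_j|u_j|$. Sort $(z,u_1,\dots,u_K)$ and $(0,u_1,\dots,u_K)$ in increasing order. The results differ by $z$ in position $1+\#\{j:u_j<0\}$ and agree elsewhere. The alternating sum of their difference is therefore $z\prod_j\sign(u_j)$. For maxout and $\epsilon\in\{\pm1\}^K$, we have
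\begin{equation*}
\max(z,-\epsilon_1u_1,\dots,-\epsilon_Ku_K)-\max(0,-\epsilon_1u_1,\dots,-\epsilon_Ku_K)=z\prod_{j=1}^K\ind(\epsilon_ju_j>0).
\end{equation*}
Summing with weights $\prod_j\epsilon_j$ gives the same product with $2^{K+1}$ neurons. Blocks of size one are padded with the constant $1$, and a number is copied by feeding it to all arguments of a neuron.

\noindent\textbf{Step 2.} We apply item~2 of Lemma~\ref{lem:core}. For sorting, take $w=m$, $K=4k^2m^2$, $n=m^3$, and $M=6(N+1)$. Then $kw=\sqrt{K}/2$. The Paley--Zygmund inequality applied to $(s_1+\dots+s_K)^2$ gives $\rho\geqslant3/32$. The bracket in Lemma~\ref{lem:core} is at most $3d\,\mathrm{e}^{-\Omega(m)}+(N+1)2^{-m}=2^{-\Omega(m)}$.

For maxout, take $n=m$, $K=\lfloor\frac14\log_2m\rfloor$, $w=\lceil K/k\rceil-1$, and $M=3m(N+1)$. Then $\rho\geqslant m^{-1/4}$, and the bracket is at most $3d\,\mathrm{e}^{-\sqrt{m}/(8K)}+(N+1)m^{-w}=m^{-\Omega(\log m)}$. In both cases all parameters are polynomial in $m$.

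\noindent\textbf{Step 3.} We give the matching upper bound. The support is finite, so on it one $\phi$-layer computes any gated term of order one exactly, as in the proof of Theorem~\ref{thm:upper}. To sort $K+1$ numbers $y_i$, a first layer copies them and computes all comparisons, with ties broken by index. The rank $r_i$ of $y_i$ is affine in these bits. A second layer computes the $j$-th smallest number as $\sum_iy_i\,[\ind(r_i>j-1/2)-\ind(r_i>j+1/2)]$. This uses $O(K^2)$ neurons and also yields the maximum. $\hfill\square$

\begin{table}[ht]
\centering
\renewcommand\arraystretch{1.4}
\caption{Size of a ReLU Network Matching a Target of Depth $L$ and Size $S$, for Fixed $L$}
\label{tab:summary}
\begin{tabular}{lccc}
\hline
Target neuron & Critical depth & At that depth & Worst case below it\\
\hline
Order $1$ & $L$ & $O(S)$ & $2^{\Omega(\sqrt{S})}$\\
FT, or any fixed order $\geqslant2$ & $2L$ & $O(S)$ & $2^{\Omega(\sqrt{S})}$\\
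Sorting, polynomial precision & $2L$ & $S^{O(1)}$ & $2^{S^{\Omega(1)}}$\\
Maxout, polynomial precision & $2L$ & $S^{O(1)}$ & $S^{\Omega(\log S)}$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:summary} collects the consequences for ReLU networks. In each row, removing a single layer at the critical depth turns a polynomial size into a superpolynomial one.

\section{Conclusion and Prospect}
\label{sec:conclusion}

This work determines how much depth a piecewise affine neuron model is worth. The admissible models form a chain indexed by their order. Moving up the chain costs no depth, moving down costs exactly a factor two, and any smaller depth requires exponential size in the worst case. The FT neuron lies one step above ReLU and already attains the largest possible gain, both in layers and in time steps.

The results have three limits. Firstly, the hard distributions are specially constructed, and under the uniform distribution we only rule out approximation to arbitrary accuracy. Secondly, for a fixed pair such as FT and ReLU, the exponential bound uses inputs of exponential precision. With $M$ orders of magnitude, Lemma~\ref{lem:core} gives a size bound of $\Omega(\min\{M/n^2,2^{cn}\})$, and we do not know whether the factor two for the FT neuron persists at polynomial precision. Thirdly, the proof relies on piecewise affine neurons and does not cover smooth or holomorphic activations. It also remains open whether gradient-based training can realize the saving in depth.

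\appendix

\section{Proof of Lemma~\ref{lem:vg}}

We use induction on the dimension $a$ and, for a fixed dimension, on $|\mathcal{H}|$. A function of degree at most $-1$ is understood to be zero. If $k=-1$, then $h=0$. If $\mathcal{H}$ is empty, then $h$ is constant.

Otherwise, choose $H=\{\ell=0\}\in\mathcal{H}$ and a vector $v_a$ with $\nabla\ell^\top v_a>0$. For $q\in H$ on no other hyperplane of $\mathcal{H}$, define the jump
\begin{equation*}
J(q)=\lim_{\tau\to0^+}\big[h(q+\tau v_a)-h(q-\tau v_a)\big].
\end{equation*}
It is constant on the chambers that the other hyperplanes cut out of $H$. Let $p\in H$, let $V'=(v_1,\dots,v_{a-1})$ be a basis of the directions in $H$, and put $V=(V',v_a)$. No other hyperplane contains $H$, so the side of each other hyperplane is decided before the term $\tau^av_a$ matters. Hence
\begin{equation*}
J_{p,V'}(s)=h_{p,V}(s,1)-h_{p,V}(s,-1),
\end{equation*}
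which has degree at most $k-1$. By induction on the dimension, $J$ agrees on the chambers of $H$ with a polynomial $\widetilde{J}$ of degree at most $k-1$ in the gates of $\mathcal{H}\setminus\{H\}$.

The function $h-\ind(\ell>0)\widetilde{J}$ has no jump across $H$, so it is constant on the chambers of $\mathcal{H}\setminus\{H\}$. Its local patterns have degree at most $k$. The induction on $|\mathcal{H}|$ applies to it and gives the required polynomial for $h$. $\hfill\square$

\end{document}
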